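# A Riemann Mapping Theorem for Orthogonal Jacobians: Why Full Support Does Not Identify Latent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent proposal defines latent concepts by two principles: they act on the observations along orthogonal directions, and every combination of their values can occur. We determine what these principles imply on flat data domains. In every dimension $d\ge2$, we prove that each open subset of $\mathbb R^d$ diffeomorphic to the open cube is exactly the image of the cube under a real-analytic diffeomorphism with orthogonal Jacobian columns. This map can be placed within any positive continuous tolerance of any prescribed diffeomorphism onto that set, so its boundary values can be prescribed as well. Every positive density on such a domain is therefore fitted exactly by models obeying both principles, and their encoders approximate every smooth invertible encoder. For conformal mixings, non-identifiability persists even among models that are analytic and non-degenerate up to the boundary.

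## 1 Introduction

Disentangled representation learning seeks the factors that generated a dataset. Without supervision, this requires a definition of a factor that the data distribution can enforce. Statistical independence is not sufficient (Hyvärinen & Pajunen, 1999; Locatello et al., 2019), and natural factors are often dependent. Simon, Frossard and De Vleeschouwer (2026) propose two geometric principles instead. The local one asks that the columns of the generative Jacobian be orthogonal. The global one asks that the latent support be a full cube. Their guiding example is Liouville's theorem, which makes conformal maps so rigid in dimension $d\ge3$ that the support nearly determines the map. Their identifiability proof, however, also uses regularity at the boundary and an infinite-order condition on pairs of models.

This leaves two questions about the principles themselves. Which data admit a representation that obeys them? How far do they determine it? Counting suggests rigidity. Orthogonality imposes $d(d-1)/2$ differential equations on $d$ functions, and their general solution depends only on functions of two variables (Darboux, 1910; Zakharov, 1998). The boundary of a domain depends on a function of $d-1$ variables.

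We show that orthogonal maps nevertheless satisfy a *Riemann mapping theorem in every dimension*. Every domain diffeomorphic to the cube carries global real-analytic orthogonal coordinates that range over the whole cube. These coordinates can follow any given smooth coordinates, with an error that decays at the boundary as fast as we like.

## 2 Related Works

Orthogonal Jacobians were proposed for nonlinear ICA by Gresele et al. (2021). They were developed for normalizing flows by Cunningham et al. (2022) and for manifolds by Ghosh et al. (2023). For independent sources, Buchholz et al. (2022) proved identifiability of conformal mixings and a local rigidity result for orthogonal ones. They also found spurious solutions for rotation-invariant distributions. Simon et al. (2026) replace independence by a condition on the support, which is the setting studied here.

In geometry, the Riemann mapping theorem fails in space for conformal maps, and even for quasiconformal ones (Gehring & Väisälä, 1965). Existence results for orthogonal coordinates instead start from data on coordinate surfaces (Bobenko et al., 2003) or from dressing data (Zakharov, 1998). They do not prescribe the image or guarantee global invertibility. We know of no earlier theorem that does both for general domains in dimension $d\ge3$.

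Our proof borrows several tools. Formula (2) below is the vectorial Ribaucour transform of the Cartesian grid (Liu & Mañas, 1998; Dajczer et al., 2007). Its rank-one steps are classical cyclic systems, and piecewise circular coordinates appear in Bobenko & Huhnen-Venedey (2012). Generating maps from shears and exhausting a domain follows the strategy of Andersén & Lempert (1992) and Forstnerič & Rosay (1993) in complex analysis. Analyticity comes from Whitney's (1934) use of Gaussian convolution. The main additional ingredient is a way to deform an orthogonal map at will outside a box while leaving it exactly unchanged inside.

## 3 Problem Formulation

Let $\mathcal C=(0,1)^d$ with $d\ge2$. A *model* $(F,p)$ consists of a real-analytic embedding $F:\mathcal C\to\mathbb R^n$ and a latent density $p$. It generates the distribution $F_*p$.

**Assumption 1 (orthogonal influence).** At every point, $\partial_iF\cdot\partial_jF=0$ for all $i\ne j$. We call such a map *orthogonal*.

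**Assumption 2 (full support).** The density $p$ is positive on $\mathcal C$.

**Definition 1.** A model $(F,p)$ is *identifiable* in a class if, for every $(\tilde F,\tilde p)$ in the class generating the same distribution, $F^{-1}\circ\tilde F$ is a permutation composed with a coordinate-wise map.

We state our results for $n=d$. They transfer to any data manifold $\iota(\Omega)\subset\mathbb R^n$, where $\iota$ is an analytic conformal embedding of an open set $\Omega\subset\mathbb R^d$, because $\iota\circ F$ is orthogonal whenever $F$ is.

## 4 Existence and Non-Identifiability

We proceed in two stages. We first allow arbitrary domains, and then require regularity on the closed cube.

### 4.1 Arbitrary Data Domains

**Proposition 1 (mapping theorem).** *Let $f:\mathcal C\to\Omega$ be a $C^\infty$ diffeomorphism onto an open set $\Omega\subset\mathbb R^d$, and let $\varepsilon:\mathcal C\to(0,\infty)$ be continuous. There is a real-analytic orthogonal diffeomorphism $F$ of $\mathcal C$ onto $\Omega$ such that*
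$$|F(u)-f(u)|<\varepsilon(u)\qquad\text{for every }u\in\mathcal C .$$

In particular, an open set is an orthogonal diffeomorphic image of the cube if and only if it is diffeomorphic to the cube. This includes every nonempty star-shaped open set. The domain may be unbounded or have a rough boundary.

If $f$ extends continuously to the closed cube, we can let $\varepsilon$ vanish at the boundary. Then $F$ has the same boundary values as $f$. Such freedom is unavailable for conformal maps even in the plane.

**Corollary 1.** *Let $\mu$ have a positive density on an open set $\Omega\subset\mathbb R^d$. Let $\mathcal E:\Omega\to\mathcal C$ be any smooth diffeomorphism, and let $\varepsilon:\Omega\to(0,\infty)$ be continuous. Some model satisfying Asm. 1 and 2 has*
$$F_*p=\mu,\qquad |F^{-1}(x)-\mathcal E(x)|<\varepsilon(x)\quad\text{for every }x\in\Omega .$$
*Hence, when $n=d$, no model is identifiable under Asm. 1 and 2. This remains true if the transition between two models must extend continuously to the identity on $\partial\mathcal C$.*

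The proofs are in App. A. Approximating $f$ on larger and larger compact sets would not suffice, since uniform limits need not be orthogonal. Orthogonal maps also cannot in general be composed or patched with cutoff functions.

Instead, we encode an orthogonal map by $d$ curves in an auxiliary space. Where two curves are parallel segments, the map is conformal in the two corresponding variables, and a planar orthogonal map can be inserted. We create many thin regions of this kind and use them to slide one factor as a function of another. These slides can be arranged to leave a given box untouched, and they generate all deformations outside it. Repeating this on growing boxes gives a limit that converges holomorphically near each point and fills $\Omega$.

### 4.2 Regularity up to the Boundary

Prop. 1 cannot be strengthened to give a non-degenerate extension to the closed cube, since the image would then need right-angled corners. When the domain permits such an extension, one might hope that requiring it restores identifiability. This already fails for the cube.

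**Proposition 2.** *Let $g$ be the time-one map of a smooth time-dependent vector field with compact support in $\mathcal C$. Then $g$ is a uniform limit of orthogonal diffeomorphisms $h$ of $[0,1]^d$ onto itself. These can be chosen rational, with no poles and with invertible Jacobian on the closed cube.*

Suppose the true mixing $f$ is conformal and analytic on the closed cube, as for the Möbius mixings in the experiments of Simon et al. (2026). The models $(f\circ h,(h^{-1})_*p)$ generate the same data as $(f,p)$. They satisfy Asm. 1 and 2 and are analytic and non-degenerate up to the boundary. Yet their factors differ from the true ones by approximately $g$.

## 5 Discussion and Perspectives

**Sources of identifiability.** Our results do not contradict the propositions of Simon et al. (2026). Those also assume boundary regularity and the absence of "purely joint variation" in the relative frame of two models. Corollary 1 shows that the two principles alone identify no model on a flat domain. Prop. 2 shows that the condition on joint variation cannot be dropped even when boundary regularity is kept.

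**Training objectives.** Consider likelihood training with a flexible full-support prior and an orthogonality penalty. Over all smooth models, every model in Corollary 1 is a global optimum, since it fits exactly and has zero penalty. Successful recovery must therefore use a further bias, such as limited capacity or a preference for small derivatives.

**Scope.** We obtain no bounds on the derivatives of $F$. Our latent factors are in general dependent, so the results do not address exactly independent sources. Some restriction on the data manifold is also necessary, since certain curved manifolds have no orthogonal coordinates even locally (Gauduchon & Moroianu, 2020).

## 6 Conclusion

Every Euclidean domain diffeomorphic to a cube has global analytic orthogonal coordinates ranging over the cube, and they can be chosen arbitrarily close to any smooth coordinates. On such domains, orthogonal influence and full support can always be achieved exactly, and further assumptions are needed to single out the factors.

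## Appendix A: Proofs and Detailed Derivations

A *box* is a product $I_1\times\dots\times I_d$ of compact intervals. *Piecewise smooth* means continuous, and smooth on each closed cell of a finite grid. Inequalities on derivatives apply to all one-sided values. Statements about directions 1 and 2 hold for any two directions. We use Hadamard's theorem that a proper local diffeomorphism of $\mathbb R^d$ is a diffeomorphism.

### A.1 Preliminary Results

*Data* on a box consist of an even integer $m\ge0$, piecewise smooth curves $\gamma_i=(p_i,v_i):I_i\to\mathbb R\times\mathbb R^m$, and an $m\times(m+1)$ matrix function $M=[\varphi\mid\Lambda]$ such that
$$\partial_iM=v_i\gamma_i'^{\top},\qquad \Lambda+\Lambda^\top=\sum_i v_iv_i^\top. \tag{1}$$
The curves and one value of $M$ determine $M$, and the second equation need only be checked at one point. Where $\Lambda$ is invertible, put
$$A=\Lambda^{-1},\qquad w=A\varphi,\qquad W=(1,-w),\qquad V=[v_1,\dots,v_d].$$
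Thus $W$ is the unique solution of $MW=0$ with first entry 1. Define
$$F_i=\gamma_i\cdot W,\qquad H_i=\gamma_i'\cdot W,\qquad Q=I-V^\top AV. \tag{2}$$
The data are *regular* if $\Lambda$ is invertible and all $H_i>0$. We then call $F$ a *net* and $Q$ its *frame*. An increasing piecewise smooth coordinate-wise reparameterization of a net, with positive derivatives, is again a net.

**Preliminary 1 (nets are orthogonal).** *We have $J_F=Q\operatorname{diag}(H_i)$, where $Q$ is continuous with values in $SO(d)$. With $Y=V^\top A$ and $q_j=Qe_j$,*
$$\begin{gathered}
Y^\top q_j=-Av_j,\qquad Y^\top Y=A+A^\top,\\
\partial_jY=q_jv_j'^\top A,\qquad \partial_jA=Y^\top\partial_jY,\qquad \partial_jw=-Y^\top\partial_jF,\\
\partial_jq_j=-(I-q_jq_j^\top)Yv_j',\qquad \partial_j\log|\det\Lambda|=-q_j\cdot Yv_j'.
\end{gathered} \tag{3}$$
*For $k\ne j$, we have $\partial_kq_j=\beta_{jk}q_k$ with bounded scalars $\beta_{jk}$.*

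*Proof.* Differentiating $MW=0$ gives $\partial_jw=Av_jH_j$, hence $\partial_jF=H_jq_j$. By (1), $A^\top VV^\top A=A+A^\top$. This gives $Q^\top Q=I$ and the first line of (3). Since $m$ is even,
$$\det Q=\det(I-AVV^\top)=\det(-A\Lambda^\top)=1.$$
The remaining identities follow from $\partial_jA=-Av_jv_j'^\top A$ and $q_j=e_j-Yv_j$. $\square$

We shall enlarge $v_i$ to $(v_i,y_i,z_i)$, with $y_i$ and $z_i$ of equal size. The enlarged data are an *idle extension* on a box if, on that box, the old curves are unchanged, all $z_i$ vanish, and the matrix has the form
$$\begin{bmatrix}\varphi&\Lambda&*&0\\ *&*&*&-S^\top\\ 0&0&S&0\end{bmatrix},\qquad S\text{ invertible}. \tag{4}$$
The new square block is invertible exactly when $\Lambda$ is, and the new kernel vector is $(W,0,*)$. So the net is unchanged on that box, whatever the $y_i$ are. An idle extension of an idle extension is idle.

**Preliminary 2 (continuation).** *Let $F$ be a net on a box with upper face $\Sigma=\{u_1=c\}$.*

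*(a) If a net on an adjacent box with lower face $\Sigma$ agrees with $F$ on $\Sigma$, their union is a net. Its data can be chosen to be an idle extension of the given data on the first box.*

*(b) Let $\psi>0$ and $\tilde Y\in\mathbb R^d$ be piecewise smooth on $\Sigma$, with $|\tilde Y|<2$. Suppose that $\partial_j\tilde Y\parallel q_j$ and $\partial_j\psi=\tilde Y\cdot\partial_jF$ for $j\ne1$. Then*
$$F+\tau\psi\,\frac{q_1-\tau\tilde Y/2}{|q_1-\tau\tilde Y/2|^2},\qquad \tau=u_1-c\in[0,1], \tag{5}$$
*continues $F$ as a net, provided its derivatives in the directions $j\neq1$ do not vanish.*

*Proof.* Consider a piecewise smooth triple $(\tilde w,\tilde Y,\tilde A)$ on $\Sigma$, of sizes $r$, $d\times r$ and $r\times r$. Assume that, for $j\ne1$, the columns of $\partial_j\tilde Y$ are multiples of $q_j$ and
$$\partial_j\tilde w=-\tilde Y^\top\partial_jF,\qquad \partial_j\tilde A=\tilde Y^\top\partial_j\tilde Y,\qquad \tilde A+\tilde A^\top=\tilde Y^\top\tilde Y .$$
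We first find an idle extension in which the $z$-blocks $(w^z,Y^z,A^{zz})$ of $(w,Y,A)$ equal this triple on $\Sigma$.

Fix $o\in\Sigma$ and put $\tilde\xi_j=\tilde Y^\top q_j$. Set $y_1\equiv\tilde\xi_1(o)$. For $j\ne1$, define $y_j$ by solving, along the $j$-th axis through $o$, the linear differential equation
$$y_j=\tilde\xi_j+\rho Av_j,\qquad \rho'=y_jv_j'^\top,\qquad\rho(o)=0.$$
At $o$, take the matrix
$$\begin{bmatrix}\varphi&\Lambda&\sum_jv_jy_j^\top&0\\ -\tilde w&0&\tilde A&-I\\ 0&0&I&0\end{bmatrix}.$$
It satisfies (1), because $\sum_jy_jy_j^\top=\tilde Y^\top\tilde Y$ at $o$. Along the axes, its $(y,v)$-block is $\rho$. Block inversion gives $w^z=\tilde w$ and $A^{zz}=\tilde A$ at $o$, and
$$\xi_j:=(Y^z)^\top q_j=y_j-\rho Av_j.$$
Hence $\xi_j=\tilde\xi_j$ on the $j$-th axis for $j\ne1$, and $\xi_1(o)=\tilde\xi_1(o)$.

Both families satisfy $\partial_k\xi_j=\beta_{jk}\xi_k$ for $k\notin\{1,j\}$. Let $\Delta(t)$ be their largest difference within $\ell^1$-distance $t$ of $o$. Integrating away from the axes gives $\Delta(t)\le C\int_0^t\Delta$, so $\Delta=0$. Therefore $Y^z=\tilde Y$, and then $w^z=\tilde w$ and $A^{zz}=\tilde A$ by (3).

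For (a), use the triple of the second net. The two frames agree on $\Sigma$, since they share $d-1$ columns and have determinant 1. Continue $(p_1,z_1)$ with the increments of the second net's first curve, keeping $v_1$ and $y_1$ constant. By (3), the tuple $(F,q_1,w^z,Y^z,A^{zz})$ solves the same closed differential system in $u_1$ as the corresponding tuple of the second net. So the two agree. The last identity in (3) prevents the determinant from vanishing. The coefficient $H_1$ agrees with that of the second net. Each other $H_j$ is nonzero and continuous in $u_1$, so it stays positive.

For (b), use $(-\psi,\tilde Y,|\tilde Y|^2/2)$, and continue with $z_1=\tau$ and all other coordinates of the first curve constant. In the extended data, let $a$ be the unit vector of the coordinate $z$. The matrix changes by the rank-one term $(\tau v_1+\tau^2a/2)(0,a)^\top$. The determinant is therefore multiplied by
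$$1+\tau a^\top Av_1+\tfrac12\tau^2a^\top Aa=|q_1-\tau\tilde Y/2|^2.$$
Solving $MW=0$ gives
$$w(\tau)=w+H_1A(\tau v_1+\tau^2a/2),\qquad H_1=\psi/|q_1-\tau\tilde Y/2|^2.$$
Substitution in (2) gives (5). Positivity of the other $H_j$ follows as in (a). $\square$

**Preliminary 3 (exchange).** *Fix data, a point $o$, and piecewise smooth functions $y(u_2)$ and $z(u_1)$ of equal size that vanish at $o$. Replace $v_1$, $v_2$ and the other $v_j$ by $(v_1,0,z)$, $(v_2,y,0)$ and $(v_j,0,0)$. At $o$, use the matrix (4) with $S=I$ and all stars zero. With integrals starting at $o$, put*
$$L(u_1)=-\int z\,d\gamma_1^\top,\qquad R(u_2)=\int y\,d\gamma_2^\top .$$

*(a) On a hyperplane $u_1=\mathrm{const}$ where $z=0$ and $\int z\,dz^\top=0$, the new map equals that of the old data with $\gamma_2$ replaced by $\gamma_2+L^\top y$.*

*(b) On a hyperplane $u_2=\mathrm{const}$ where $y=0$ and $\int y\,dy^\top=0$, it equals that of the old data with $\gamma_1$ replaced by $\gamma_1+R^\top z$.*

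*In both replacements, $M(o)$ is kept.*

*Proof.* The new kernel vector $(W,U,X)$ solves
$$\begin{gathered}
MW+\Big(\int v_2\,dy^\top\Big)U+\Big(\int v_1\,dz^\top\Big)X=0,\\
X=RW+\Big(\int y\,dy^\top\Big)U,\qquad U=LW-\Big(\int z\,dz^\top\Big)X.
\end{gathered} \tag{6}$$
In case (a), put $\delta=L^\top y$. Then $U=LW$ and $X=\big(\int y\,d(\gamma_2+\delta)^\top\big)W$. Integration by parts shows that $\int v_1dz^\top$ consists of the last $m$ rows of $L^\top$. Writing $\bar\delta$ for the last $m$ entries of $\delta$, the first equation becomes
$$\Big(M+\int v_2\,d\delta^\top+\int\bar\delta\,d(\gamma_2+\delta)^\top\Big)W=0.$$
This is the kernel equation for the curve $\gamma_2+\delta$. Also $F_2=(\gamma_2+\delta)\cdot W$, and $F_j=\gamma_j\cdot W$ for $j\ne2$. Case (b) is symmetric. $\square$

**Passages.** Fix $\kappa\in(0,1)$. Call $a\in\mathbb R^{m+1}$ *good* at $u$ if $a\cdot W(u)>\kappa|a|$. Good vectors form an open convex cone. The vector $e_0=(1,0,\dots,0)$ is always good. Hence some basis $\omega_0,\dots,\omega_m$ of unit vectors near $e_0$ is good on the whole box.

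A *state* is the restriction of regular data to a hyperplane $u_1=c$. Let $\alpha$ be a unit-speed curve on $[0,\ell]$ starting at $\gamma_1(c)$, and let $\tilde\gamma_2$ have the same initial point as $\gamma_2$. Consider the data with curves $(\alpha,\tilde\gamma_2,\gamma_3,\dots)$ that keep the state's matrix on $\{u_1=0,\ u_2=\min I_2\}$.

A *passage to $\tilde\gamma_2$ along $\alpha$* is a net on $[0,\ell]\times I_2\times\dots\times I_d$ such that:

- it agrees with the state on $u_1=0$;
- it agrees with the map of the data just described on $u_1=\ell$ and on the *bottom face* $u_2=\min I_2$;
- $\alpha'$ is good at all points of the state with $u_2=\min I_2$.

It is *$\eta$-small* if $\ell<\eta$ and its values and frame differ from their values at $u_1=0$ by less than $\eta$.

**Preliminary 4 (switching a curve).** *Given a state and $C,\eta>0$, there are a curve $\alpha$ with directions among the $\omega_l$, and $\eta'>0$, with the following property. Suppose $\delta=\tilde\gamma_2-\gamma_2$ vanishes at $\min I_2$ and, on the state,*
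$$|\delta'|\le C,\qquad \tilde\gamma_2'\cdot W\ge1/C,\qquad \int|\delta'|<\eta'.$$
*Then there is an $\eta$-small passage to $\tilde\gamma_2$ along $\alpha$.*

*Proof.* Let $\alpha$ run $N$ times through short segments with directions $\omega_0,\dots,\omega_m$, and let $\omega_l^*$ be the dual basis. On each segment of direction $\omega_l$, set $z=-\zeta\omega_l^*$, where $\zeta\ge0$ is a bump of integral $1/N$.

Since $\sum_l\omega_l^*\omega_l^\top=I$, the matrix $L$ goes from $0$ to $I$. At each time, $L=sI+O(1/N)$ for some $s\in[0,1]$. At the end, $z=0$ and $\int z\,dz^\top=0$. Preliminary 3, with $\gamma_1=\alpha$, $y=\delta$ and $o$ the lowest corner, gives the required values on the three faces.

With $\alpha$ and $z$ fixed, let $\eta'\to0$. The system (6) tends to the nonsingular system with $y=0$. Hence $X\to0$, $U-LW\to0$, and $W$ tends to the kernel vector of $(\alpha,\gamma_2,\dots)$. That vector is within $O(\ell)$ of the state's vector $W_0$. Therefore
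$$H_2=\gamma_2'\cdot W+\delta'\cdot U=\big((1-s)\gamma_2'+s\tilde\gamma_2'\big)\cdot W_0+O(1/N)+O(\ell)+o(1).$$
Choose $N$ large, then $\ell$ small, then $\eta'$ small. This makes $H_2$ positive. The other $H_i$, the map and the frame converge to those of $(\alpha,\gamma_2,\dots)$. This gives regularity and smallness. $\square$

A *tube over an interval $E$* is a net on $[0,T]\times E\times I_3\times\dots\times I_d$ whose data satisfy $\gamma_1'=\gamma_2'=a$ for a constant vector $a$.

**Preliminary 5 (creating a tube).** *Suppose that, in a state, $\gamma_2'(u_2)$ is good at every $u$. Suppose also that $\gamma_2'=a$ on an interval $E=[t_0,t_1]$ interior to $I_2$. There are arbitrarily small passages to $\gamma_2$ itself that contain a tube over $E$, up to a linear rescaling of $u_1$.*

*Proof.* The direction $a$ need not be good far from $E$, so we first correct it. Choose $r,\theta>0$ such that
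$$\gamma_2'(t)\cdot W(u)-\kappa|\gamma_2'(t)|\ge\theta\qquad\text{when }|t-u_2|\le r. \tag{7}$$
Let $y_0\ge0$ be smooth and vanish exactly on $E$ and within distance $r/8$ of the endpoints of $I_2$. Set
$$y=y_0e^{\lambda(t-t_1)}\ \ (t\ge t_1),\qquad y=0\ \ (t\in E),\qquad y=-y_0e^{\lambda(t_0-t)}\ \ (t\le t_0).$$
Take $o_1=0$ and $o_2\in E$, and regard $R=\int y\,d\gamma_2$ as a vector.

For $u_2\notin E$, we have $a+R(u_2)=\int\gamma_2'\,d\nu$ for a positive measure $\nu$. It consists of a unit mass at the nearest endpoint of $E$, carrying the value $a$, and of $|y|\,dt$ between $E$ and $u_2$. If $u_2$ is within $r$ of $E$, all this mass lies within $r$ of $u_2$. Otherwise, $y_0$ is bounded below at the points of this interval whose distance from $u_2$ lies in $[r/4,r/2]$. The fraction of mass farther than $r$ from $u_2$ is then $O(e^{-\lambda r/2})$, uniformly in $u_2$. By (7) and the triangle inequality, $a+R(u_2)$ is good at every $u$ once $\lambda$ is large. Fix such a $\lambda$.

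Let $\gamma_1$ move with velocity $a$ for time $T$, and then along a fixed short polygon with directions $\omega_0,\dots,\omega_m$. Set $z=u_1$ on the first segment. Since the $\omega_l$ form a basis, we can continue $z$ along the polygon with Lipschitz norm $O(T)$, so that it ends at $0$ and $\int z\,d\gamma_1=0$ over the whole path.

Apply Preliminary 3 and let $T\to0$. Then $U\to0$ and $X-R\cdot W\to0$. Thus $H_1$ tends to $(a+R)\cdot W>0$ on the first segment, and to $\omega_l\cdot W>0$ on the others. The other $H_i$, the map and the frame tend to those obtained with $z=0$. So the data are regular for small $T$.

On the last face $L=0$, so $\gamma_2$ is unchanged. On the bottom face the first curve is $\alpha=\gamma_1+zR(\min I_2)$, whose derivative is good there. The curves $\alpha$ and $\gamma_1$ give the same final matrix, because $\int z\,d\gamma_1=0$ implies $\int\alpha\,d\alpha^\top=\int\gamma_1d\gamma_1^\top$.

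For $u_2\in E$ we have $y=R=X=0$, so the first segment is a tube. Finally, reparameterize $u_1$ by the arclength of $\alpha$. $\square$

**Preliminary 6 (sliding inside a tube).** *Let $T>0$, and let $\sigma$ be an increasing homeomorphism of $E=[t_0,t_1]$.*

*(a) There is a planar net $G$ from $[0,T]\times E$ into itself that maps each side onto itself and satisfies*
$$G(s,t_0)=(s,t_0),\qquad G(0,t)=(0,t),\qquad G(T,t)=(T,\hat\sigma(t)),$$
*with $\hat\sigma$ as uniformly close to $\sigma$ as we wish. Its frame is a rotation through an angle $\theta\in(-\pi/2,\pi/2)$ that vanishes on the boundary.*

*(b) If $F$ is a tube on this rectangle, then $F(G(u_1,u_2),u_3,\dots,u_d)$ is a net.*

*Proof.* (a) We may assume that $\sigma$ is a smooth diffeomorphism. Choose a smooth isotopy $\sigma_s$ of $E$, equal to the identity near $s=0$ and to $\sigma$ near $s=T$. The graphs $c_t(s)=(s,\sigma_s(t))$ fill the rectangle. Let $\mathbf t_t$ and $\mathbf n_t$ be their unit tangents and upward unit normals. We join $c_t$ to $c_{t+h}$ by a step (5) in direction 2.

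By the implicit function theorem, there is a smooth $r(s,t,h)$, with $r=s$ at $h=0$, such that
$$D=c_{t+h}(r)-c_t(s)\quad\text{is orthogonal to}\quad\mathbf t_t(s)+\mathbf t_{t+h}(r).$$
The reflection $\mathcal R$ in $D^\perp$ exchanges these two tangents. Near $s=0$ and $s=T$, we have $r=s$ and $D$ is vertical. The quotient $D/h$ is smooth, and at $h=0$ it is a positive multiple of $\mathbf n_t$. Hence $D\cdot c_t'/|D|^2$ is smooth up to $h=0$. Define
$$\psi=h\exp\Big(-2\int_0^s\frac{D\cdot c_t'}{|D|^2}\Big),\qquad Z=\frac{\psi D}{|D|^2},\qquad\tilde Y=2(\mathbf n_t-Z).$$
Then $\psi'=\tilde Y\cdot c_t'$. Moreover,
$$Z'=\psi|D|^{-2}\big(\mathcal R(c_t'+D')-c_t'\big)\parallel\mathbf t_t,$$
so $\tilde Y'\parallel\mathbf t_t$.

At $h=0$, the vector $Z$ is a multiple of $\mathbf n_t$, has tangential derivative, and equals $\mathbf n_t$ at $s=0$. Thus $Z=\mathbf n_t$ at $h=0$. Consequently $\psi$ and $\tilde Y$ are $O(h)$ in $C^1$, uniformly in $t$. For small $h$, Preliminary 2(b) applies. The step ends at $c_t+\psi Z/|Z|^2=c_t+D$, has vertical sides, and has frame $(\mathbf t_t,\mathbf n_t)+O(h)$.

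Start from $c_{t_0}$, which is a face of the identity net. Take successive steps with $h$ dividing $t_1-t_0$, carrying the parameterization along. Then $\hat\sigma=\sigma$ on a grid of mesh $h$. Since the $c_t$ are graphs, $|\theta|<\pi/2$ for small $h$. Each $G_i$ therefore increases in $u_i$, which keeps $G$ in the rectangle.

(b) Let $G$ have curves $(s_i,\nu_i)$ and matrix $[\chi\mid\Gamma]$. Extend the tube's first two curves affinely to $\mathbb R$, and write $a=(a_0,\bar a)$. Use the curves $(\gamma_i(s_i),\nu_i)$ for $i=1,2$ and $(\gamma_j,0)$ for $j\ge3$, with the matrix
$$\begin{bmatrix}M(s_1,s_2,u_3,\dots)&\sum_{i\le2}v_i(s_i)\nu_i^\top-\bar a\chi^\top\\ \chi a^\top&\Gamma\end{bmatrix}.$$
These satisfy (1). Put $\zeta=\Gamma^{-1}\chi$ and $\Delta_i=G_i-s_i=-\nu_i\cdot\zeta$. Then $\chi\cdot\zeta=(\Delta_1^2+\Delta_2^2)/2$.

For a kernel vector $(W,Z)$, the lower rows give $Z=-(a\cdot W)\zeta$. The upper rows become
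$$\Big(M(s_1,s_2,\dots)+\sum_{i\le2}\big(v_i(s_i)\Delta_i+\tfrac12\bar a\Delta_i^2\big)a^\top\Big)W=M(G_1,G_2,\dots)W=0.$$
So the new square block is invertible and the new map is $F(G,\dots)$. Its first two coefficients $H_i$ are those of $G$ multiplied by $a\cdot W>0$. The others are those of the tube. $\square$

### A.2 Deforming a Net Outside a Box

Data are *standard* if they are smooth and regular on $\mathbb R^d$, with $\gamma_i(t)=(t,0)$ for large $|t|$. Their net has *flat ends*: $F_j=u_j$ and $\partial_jF=e_j$ whenever $|u_j|$ is large. By Hadamard's theorem, it is a diffeomorphism of $\mathbb R^d$.

To cut off approximation errors later, we need a distance stronger than the uniform one. Put
$$\operatorname{dist}(F_0,F_1)=\inf\int_0^1\sup_u|\partial_sF_s(u)|\,ds,$$
where the infimum runs over smooth paths of diffeomorphisms of $\mathbb R^d$. This distance is unchanged by composition on the right.

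To bound it between smooth maps, we may also use paths of piecewise smooth maps with uniformly flat ends that satisfy the following condition of Clarke (1976):

**(C)** At each $(s,u)$, the convex hull of the limiting Jacobians consists of invertible matrices.

Indeed, convolve such a path in $u$ with a narrow bump. By compactness and (C), its Jacobians are invertible, so it consists of diffeomorphisms. Its length has not increased. Its ends are $C^1$-close to the original smooth ends, and can be joined to them by short segments.

Fix a box $K=\prod_iK_i$, possibly empty. Let $\mathcal G$ be the set of smooth diffeomorphisms $g$ with flat ends that have the following property:

> For all standard data with net $F$ and all $\eta>0$, there are standard data, forming an idle extension near $K$, whose net $\tilde F$ satisfies $\operatorname{dist}(\tilde F,F\circ g)<\eta$.

**Preliminary 7 (shears).** *Let $a,b\in C_c^\infty(\mathbb R)$. Suppose that $\operatorname{supp}a$ lies in one component of $\mathbb R\setminus K_1$, or that $\operatorname{supp}b$ lies in one component of $\mathbb R\setminus K_2$. Then the time-one map $g$ of $a(u_1)b(u_2)\partial_2$ belongs to $\mathcal G$.*

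*Proof.* Replacing $\gamma_i(t)$ by $-\gamma_i(-t)$ conjugates a net by a coordinate reflection. We may therefore assume that the relevant support lies to the right of $K_1$ or $K_2$.

Write $g(u)=(u_1,\sigma_{u_1}(u_2),u_3,\dots)$. Choose $c_0$ just left of $\operatorname{supp}a$, and a compact interval $J$ slightly larger than the convex hull of $\operatorname{supp}b$. Work on a large box near whose faces $\gamma_i(t)=(t,0)$. Choose $\kappa$ so that $\gamma_1'$ and $\gamma_2'$ are good throughout.

*Step 1: a nearby net with many tubes.* We build a net $F^\flat$ in order of increasing $u_1$, joining pieces by Preliminary 2(a). It equals $F$ for $u_1\le c_0$.

We insert groups of passages at finitely many times. After a group of total length $\ell$, the first curve is within $O(\ell)$ of $\gamma_1$. We continue with $\gamma_1$ plus an affine correction that disappears over a time $\sqrt\ell$, and so has slope $O(\sqrt\ell)$. Passages are chosen successively, each as small as needed, so all strict inequalities persist.

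At $c_0$, use Preliminary 4 to replace $\gamma_2$ on $J$ by its piecewise affine interpolant $\Pi_0$ on a grid $(t_k^0)$ of mesh $h$. Its hypotheses hold for all small $h$, and $\Pi_0'$ is good.

Next choose $c_0<c_1<\dots<c_N$, with $c_N$ beyond $\operatorname{supp}a$, so that $|\sigma_s-\sigma_{c_l}|<h$ on $[c_l,c_{l+1}]$, and so that
$$\tau_l=\sigma_{c_l}\circ\sigma_{c_{l-1}}^{-1}$$
moves points by less than $h/8$. At each $c_l$ with $l\ge1$, do the following.

1. Create a tube over each edge of $\Pi_{l-1}$, using Preliminary 5.
2. Switch to the polygon $\Pi_l$ that reaches the same vertices at the parameters
$$t_k^l=t_k^{l-1}+r_l\big(\tau_l^{-1}(t_k^{l-1})-t_k^{l-1}\big).$$
3. Create a tube over each edge of $\Pi_l$.

The switch is allowed for small $r_l>0$. Indeed, $\Pi_l'-\Pi_{l-1}'$ is bounded and tends to zero in $L^1$ as $r_l\to0$, while $\Pi_l'\cdot W$ stays bounded below. We keep the total drift of the vertex parameters below $h/8$.

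The values and frame of $F^\flat$ can be made as close to those of $F$ as we wish. Near the faces $u_j=\mathrm{const}$ of the box we still have $F^\flat_j=u_j$, because all added coordinates of the $j$-th curve vanish there.

*Step 2: protecting $K$ in the second case.* If $\operatorname{supp}a$ lies to the right of $K_1$, then $F^\flat=F$ on a half-box containing a neighborhood of $K$. Otherwise, choose $c'$ between $K_2$ and $J$, and precede Step 1 by the following.

Apply Preliminary 4 at the state $u_2=c'$, with directions 1 and 2 exchanged and with a large constant $C$ depending only on the original data and $\kappa$. This gives a short curve $\alpha$ of length $\ell$ and a threshold $\eta'$. Splice $\alpha$ into $\gamma_2$ at $c'$, with an affine correction as above. Carry out Step 1 for these data on the part $u_2\ge c'+\ell$.

By the definition of a passage, the bottom face of the result comes from the same data, with $\gamma_1$ replaced by a single curve $\tilde\gamma_1$. This curve equals $\gamma_1$ near both ends. Its speed is either 1 or close to $|\gamma_1'|$. Its derivative is good for a kernel vector close to the original one. It therefore satisfies the two pointwise hypotheses of Preliminary 4 with the constant $C$ fixed in advance.

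Making the passages of Step 1 short also gives $\int|\tilde\gamma_1'-\gamma_1'|<\eta'$. Hence a small passage joins this bottom face to the face $u_2=c'$ of $F$. We obtain a net $F^\flat$ with the properties of Step 1 that equals $F$ for $u_2\le c'$.

*Step 3: sliding.* The points $t_k^l$ and $\tau_l^{-1}(t_k^l)$ lie within $h/4$ of $t_k^{l-1}$. Either both lie strictly on the same side of it, or both equal it. So some increasing homeomorphism $\tau_l'$ of $J$ fixes every $t_k^{l-1}$ and sends $\tau_l^{-1}(t_k^l)$ to $t_k^l$. Then $\tau_l''=\tau_l\circ(\tau_l')^{-1}$ fixes every $t_k^l$.

Thus $\tau_l=\tau_l''\circ\tau_l'$ is a product of maps, one for each tube created at $c_l$, each supported in that tube's edge. Realize these maps approximately by planar nets $G$, using Preliminary 6.

Extend each $G$ by the identity to the left of and below its rectangle. Extend it by $(u_1,\hat\sigma(u_2))$ to the right, and by $(G_1(u_1,\max E),u_2)$ above. Let $P$ be the composition of these maps, the earliest acting first, with $u_3,\dots,u_d$ unchanged. For sufficiently accurate choices,
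$$\sup|P-g|=O(h).$$

By Preliminaries 6(b) and 2(a), $F'=F^\flat\circ P$ is a net. It equals $F$ on the protected half-box. By Preliminary 2(a), it has data that are an idle extension of the original data there.

*Step 4: making the data standard.* Take a hyperplane $u_1=t_*$ near the upper face, beyond which $F'_1=u_1$. Put $v=v_1(t_*)$ and $\xi=\gamma_1(t_*)-t_*e_0$. On this hyperplane $q_1=e_1$, so
$$V^\top Av=0,\qquad \xi\cdot W=0.$$
Beyond $t_*$, replace $\gamma_1$ by $te_0+s(t)\xi$, where $s$ decreases from 1 to 0 before the face. The determinant is unchanged, since $v^\top Av=0$. The kernel vector is $W-(\int s)(0,Av)$, so the net is unchanged as well. Treat the other faces in the same way.

Now mollify the difference between the new curves and the original smooth curves, padded with zeros. Keep $\varphi$ and the antisymmetric part of $\Lambda$ at one point, taken in $K$ if $K\ne\emptyset$. Up to $o(1)$, each new derivative is an average of nearby old derivatives, so all $H_i$ remain positive. The extension remains idle near $K$. We obtain standard data whose net $\tilde F$ has values and frame arbitrarily close to those of $F'$.

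*Step 5: the distance.* Extend all maps to $\mathbb R^d$ with flat ends. Put $g_s=\mathrm{id}+s(g-\mathrm{id})$, which is a diffeomorphism, and $P_s=\mathrm{id}+s(P-\mathrm{id})$. Join $F\circ g$ to $\tilde F$ by the three successive paths
$$F\circ g\circ g_s^{-1}\circ P_s,\qquad \big((1-s)F+sF^\flat\big)\circ P,\qquad (1-s)F'+s\tilde F .$$

The last two are short. For the first, the derivative $\partial_s[g_s^{-1}(u+s\xi)]$ vanishes at $\xi=g(u)-u$ and is Lipschitz in bounded $\xi$. Its length is therefore at most $C(F,g)\sup|P-g|$.

It remains to check (C). At any point, the planar blocks of the limiting Jacobians of $P_s$ have positive diagonal entries. Their off-diagonal entries are nonnegative multiples of $-\sin\theta$ and $\sin\theta$, where $\theta$ is continuous and vanishes outside the tubes. Convex combinations keep this sign pattern, and so have positive determinant. This handles the first path.

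On the second path, the columns of the outer Jacobian lie in narrow convex cones around the frame of $F$, so they are independent. Inside a tube, the outer map is smooth and the previous argument applies to $P$. At all other points, the limiting Jacobians of $P$ are positive diagonal, so the columns remain in those cones. On the third path, the columns lie in narrow cones around the frame of $F'$. $\square$

**Preliminary 8 (relative approximation).** *The set $\mathcal G$ contains the time-one map of every smooth time-dependent vector field with compact support in $\mathbb R^d\setminus K$.*

*Proof.* The set $\mathcal G$ is closed under composition, because the distance is right-invariant and idle extensions compose. It is also closed under uniform $C^1$ limits among diffeomorphisms with flat ends, as the paths $F\circ((1-s)g_\nu+sg)$ show.

Consider smooth fields $X$ with $X_j=0$ and $\partial_jX=0$ for large $|u_j|$, for every $j$. Let $\mathfrak g$ consist of those whose flows lie in $\mathcal G$ at all times. The product formulas for flows of sums and commutators converge in $C^1$. Hence $\mathfrak g$ is a Lie algebra, closed under $C^2$ limits among such fields. It contains the shears of Preliminary 7.

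Fix $i$ and a component $J$ of $\mathbb R\setminus K_i$. For functions $a,\tilde a$ independent of $u_i$,
$$[a\,b_1(u_i)\partial_i,\ \tilde a\,b_2(u_i)\partial_i]=a\tilde a\,(b_1b_2'-b_2b_1')\,\partial_i .$$
Given $b\in C_c^\infty(J)$, take $\chi\in C_c^\infty(J)$ equal to 1 near its support. The expressions $b_1b_2'-b_2b_1'$ for the pairs $(\chi,tb)$ and $(t\chi,b)$ differ by $2b$. By induction, $\mathfrak g$ contains
$$b(u_i)\prod_{k\ne i}a_k(u_k)\,\partial_i\qquad\text{for all }a_k\in C_c^\infty(\mathbb R).$$
By density, it contains $\zeta\partial_i$ for every smooth $\zeta$ with compact support in $\{u_i\in J\}$.

For $j\ne i$, Preliminary 7 provides $X\in\mathfrak g$ equal to $u_i\partial_j$ near $\operatorname{supp}\zeta$. Then
$$[\zeta\partial_i,X]=\zeta\partial_j-u_i(\partial_j\zeta)\partial_i,$$
so $\zeta\partial_j\in\mathfrak g$. These half-spaces cover $\mathbb R^d\setminus K$. A partition of unity therefore gives every compactly supported field there. Freezing a time-dependent field on short time intervals completes the proof. $\square$

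### A.3 Proof of Proposition 1

An analytic coordinate-wise map identifies $\mathcal C$ with $\mathbb R^d$ and preserves orthogonality. So let $f:\mathbb R^d\to\Omega$. After a reflection, assume that $f$ preserves orientation. Shrink $\varepsilon$ so that
$$|x-f(u)|<\varepsilon(u)\quad\Longrightarrow\quad x\in\Omega\ \text{ and }\ |f^{-1}(x)-u|<1. \tag{8}$$
Write $B_r=[-r,r]^d$ for $r>0$ and $B_0=\emptyset$. Let $\mathcal R_k=\{t\in\mathbb C:|\operatorname{Re}t|+|\operatorname{Im}t|<k\}$.

We construct standard nets $F^k$ and smooth diffeomorphisms $\Phi_k:\mathbb R^d\to\Omega$, starting from $F^0=\mathrm{id}$ and $\Phi_0=f$. They will have the following properties.

1. $\Phi_k=F^k$ near $B_k$.
2. $\Phi_{k+1}=\Phi_k$ outside $B_{k+2}$, and $\sup|\Phi_{k+1}-\Phi_k|<2^{-k-2}\min_{B_{k+2}}\varepsilon$.
3. For $k\ge1$, the curves of $F^k$ agree on $[-k,k]$ with entire functions.

Through (1) and (2), these entire functions extend $F^k|_{B_k}$ to a meromorphic map $\hat F^k$. For $k\ge1$ we also choose increasing compact complex neighborhoods $Z_k\subset\mathcal R_k^d$ of $B_{k-1/2}$, on which its $\det\Lambda$ does not vanish.

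Choose $\theta_k>0$, with $\theta_k\le\theta_{k-1}/2$ for $k\ge2$, so that every holomorphic map within $2\theta_k$ of $\hat F^k$ on the interior of $Z_k$ has invertible Jacobian on $B_{k-1/2}$. This is possible by Cauchy's estimates. We shall also arrange:

4. $|\hat F^{k+1}-\hat F^k|<\theta_k$ on $Z_k$.

*Step 1: the next deformation.* We find $g$ as in Preliminary 8, with $K=B_k$, such that $F^k\circ g=\Phi_k$ on $B_{k+2}$.

For $k=0$, join $f$ to its affine part through the embeddings $f(0)+(f(su)-f(0))/s$, and join that affine map to the identity. Cutting off the velocity field of the reversed path gives $g$.

For $k\ge1$, the embedding $e=(F^k)^{-1}\circ\Phi_k$ is the identity on some $B_{k+r}$. Let $\rho$ be the time-one map of an inward radial field, compactly supported outside $B_k$, with $\rho(B_{k+2})\subset B_{k+r}$. Set
$$g=(e\circ\rho^{-1}\circ e^{-1})\circ\rho,$$
extending the first factor by the identity outside the image of $e$. Both factors are flows of fields compactly supported outside $B_k$, and $g=e$ on $B_{k+2}$.

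Preliminary 8 now gives standard data, an idle extension on $B_k$, whose net is arbitrarily close to $F^k\circ g$ in $\operatorname{dist}$.

*Step 2: analytic curves.* For $k=0$, make the curves polynomial on $[-1,1]$ by a $C^1$-small change.

For $k\ge1$, write the new curves as $(\gamma_i,y_i,z_i)$. On $[-k,k]$, we have $z_i=0$, and $\gamma_i$ equals an entire function $\hat\gamma_i$. In the following changes, keep $\varphi$ and the antisymmetric part of $\Lambda$ at the origin.

First make each $y_i$ equal to a polynomial $\hat y_i$ on $[-k-1,k+1]$, by a $C^1$-small compactly supported change. The extension is still idle on $B_k$.

Next, let $\zeta$ be either $z_i$, or $\gamma_i-\hat\gamma_i$ cut off outside $[-k-2,k+2]$. It has compact support and vanishes on $[-k,k]$. The entire functions
$$\zeta_\lambda(t)=\sqrt{\lambda/\pi}\int e^{-\lambda(t-s)^2}\zeta(s)\,ds$$
tend to $\zeta$ in $C^1(\mathbb R)$. They also tend to zero locally uniformly on $\mathcal R_k$, because $\operatorname{Re}(t-s)^2>0$ for $t\in\mathcal R_k$ and real $|s|\ge k$. Add $\zeta_\lambda-\zeta$ to the corresponding curve, multiplied by a cutoff equal to 1 on $[-k-1,k+1]$.

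For large $\lambda$, this is a $C^1$-small change and gives standard data. Let $F^{k+1}$ be their net. Property 3 holds, and $\operatorname{dist}(F^{k+1},F^k\circ g)$ is as small as we wish.

On $Z_k$, the complex data converge to the data with curves $(\hat\gamma_i,\hat y_i,0)$. These have the form (4), so their determinant is nonzero and their map is $\hat F^k$. This gives property 4 and allows the choice $Z_{k+1}\supset Z_k$.

*Step 3: returning to $\Omega$.* Take a path of diffeomorphisms from $F^k\circ g$ to $F^{k+1}$ of length less than $\eta$, and let $X_s$ be its velocity field in the target. Let $0\le\chi\le1$ be a cutoff supported in $\Phi_k(\operatorname{int}B_{k+2})$ and equal to 1 near $\Phi_k(B_{k+3/2})$. It depends only on $\Phi_k$, so it can be fixed before $\eta$.

The time-one map $\Psi$ of $\chi X_s$ preserves $\Omega$ and moves points by less than $\eta$. Put $\Phi_{k+1}=\Psi\circ\Phi_k$. For small $\eta$, property 2 holds. Trajectories starting in $\Phi_k(B_{k+3/2})$ then stay where $\chi=1$, so $\Phi_{k+1}=F^{k+1}$ on $B_{k+3/2}$. This is property 1, and the induction is complete.

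*Step 4: conclusion.* By property 4, the maps $\hat F^k$ converge uniformly on every $Z_l$. Their limit restricts to a real-analytic map $F$ on $\mathbb R^d$. The derivatives converge too, so $F$ is orthogonal. Its Jacobian is invertible by the choice of the $\theta_k$.

By properties 1 and 2, $F=\lim\Phi_k$ and $|F-f|\le\varepsilon/2$. By (8), $f^{-1}\circ F$ is a local diffeomorphism within distance 1 of the identity. It is proper, hence a diffeomorphism of $\mathbb R^d$. Thus $F$ is a diffeomorphism onto $\Omega$. $\square$

**Proof of Corollary 1.** Put $f=\mathcal E^{-1}$. By continuity and a partition of unity, there is a positive continuous $\varepsilon'$ such that $|x-f(u)|<\varepsilon'(u)$ implies $x\in\Omega$ and $|\mathcal E(x)-u|<\varepsilon(x)$. Apply Prop. 1 with $\varepsilon'$, and let $p$ be the density of $(F^{-1})_*\mu$. It is positive, and $F_*p=\mu$ because $F$ is onto $\Omega$.

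For the last assertions, start from any model $(F_0,p_0)$. Take $\mathcal E=g\circ F_0^{-1}$, where $g\ne\mathrm{id}$ is a compactly supported diffeomorphism of $\mathcal C$. Let the tolerance be small and tend to zero as $F_0^{-1}(x)\to\partial\mathcal C$. The transition $F^{-1}\circ F_0$ then differs from the identity but extends to the identity on $\partial\mathcal C$. For $d\ge2$, a permuted coordinate-wise map with these boundary values must be the identity. So the transition is not of that form. $\square$

### A.4 Proof of Proposition 2

Apply Preliminary 8 with $K=\emptyset$ and $F=\mathrm{id}$. Since the given field is supported in $\mathcal C$, its proof needs only shears with $a,b\in C_c^\infty((0,1))$. Preliminary 7 can then be carried out on $[0,1]^d$. We obtain standard nets converging uniformly to $g$, with $\gamma_i(t)=(t,0)$ outside a compact subset of $(0,1)$. Each is a diffeomorphism of the closed cube.

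Approximate the curves in $C^1([0,1])$ by polynomials with the same endpoint values, keeping $M(0)$. The data remain regular. By (1) and (2), their net $h$ is rational, orthogonal and non-degenerate on the closed cube. It is an embedding by $C^1$-closeness.

On the faces $u_i\in\{0,1\}$ we have $v_i=0$, so $h_i=u_i$. Near these faces $\partial_ih_i>0$, and away from them $0<h_i<1$ by uniform closeness. Thus $h$ maps the cube into itself and its boundary into its boundary. The image of the open cube is then open and closed in the open cube, so $h$ is onto. $\square$
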